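# On the Limit Cycles of Self-connected Spiking Neurons with Firing and Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. distinguish two intrinsic structures of a spiking neural network, the integration operation and the firing-reset mechanism. They assess self-connection by counting limit cycles, but their count involves only the first structure. This work asks how many limit cycles there are once the neurons fire. A cycle may then contain arbitrarily many resets, so even finiteness is in doubt.

We prove that two leaky integrate-and-fire neurons with nonzero, nonnegative linear self-connection and no growing mode have **at most two periodic orbits**, for every constant input and over all firing ratios together. The bound is attained for every such matrix at every rational ratio. With spike-triggered pulses, as in the standard gap-junction model, and nonnegative inputs, the sharp bound is four. The bound of two fails under mutual inhibition and under a growing mode. Connections of opposite signs allow infinitely many limit cycles, and three neurons allow arbitrarily many attracting ones. The upper bounds rest on a coordinate in which every reset has nonnegative Schwarzian derivative.

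## 1. Introduction

A spiking neuron alternates between integrating its input and firing. Zhang et al. [1] propose to enrich the integration by self-connections among the neurons of a layer. In the spirit of Hilbert's sixteenth problem, they measure the resulting structural stability by the maximum number $H(n)$ of limit cycles under self-connection of degree $n$. Their bound $H(n)=\Omega(n^2\ln n)$ concerns the differential equation with the reset removed [1, Subsection 4.3].

For the linear self-connection used in their experiments, that equation has no limit cycle. Every limit cycle of the actual network is therefore created by firing. This raises the question of the present work:

> *What is $H(1)$ when the firing-reset mechanism is restored, and how does it depend on the signs and eigenvalues of the self-connection?*

The difficulty is that one neuron may fire $m_1$ times per period while the other fires $m_2$ times, with no bound on either number. The return map is a composition of $m_1+m_2$ transcendental maps, and a useful estimate must be independent of its length.

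Our contributions are the following.

- **A sharp upper bound.** Two mutually promoting neurons without a growing mode have at most two periodic orbits, and at most one attracts (Theorem 1).
- **Structural stability.** For an open dense set of suprathreshold inputs there are exactly two, and they persist under perturbation. Every rational firing ratio occurs (Theorem 2).
- **Spike-triggered pulses.** If a spike also raises the other potential, the sharp bound is four (Theorem 3).
- **Necessity of the hypotheses.** The conditions on signs, eigenvalues and the number of neurons cannot be dropped. Without sign conditions the answer is infinite (Theorem 4).

Section 2 fixes notation. Section 3 reduces the dynamics to a one-dimensional map. Section 4 states the theorems and discusses earlier work. Section 5 concludes, and the appendix contains the full proofs.

## 2. Notations

Equilibria are not counted as periodic orbits. A periodic orbit is a *limit cycle* if it is an isolated fixed point of its one-period return map. It is *attracting* (*repelling*) if that map moves all nearby points toward (away from) it. Its *multiplier* is the derivative of the return map, when this exists.

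The Schwarzian derivative of a function with $g'\ne0$ is $Sg=(g''/g')'-\frac12(g''/g')^2$. We use the classical identities

$$S(g\circ k)=(Sg\circ k)\,k'^2+Sk,\qquad \omega''=-\tfrac12\,\omega\,Sg\quad\text{for }\omega=|g'|^{-1/2}.\tag{1}$$

## 3. Spiking Dynamics of Two Self-connected Neurons

**Integration Operation.** The potentials $u=(x,y)$ lie in $Q=(-\infty,1)^2$ and obey

$$\dot u=f(u)=Au+I,\qquad A=\begin{pmatrix}-\alpha_1&a\\ b&-\alpha_2\end{pmatrix},\qquad \alpha_1,\alpha_2>0.\tag{2}$$

The input $I\in\mathbb R^2$ is constant. In the notation of [1], $A=\mathbf V-\mathrm{Id}/\tau_m$. Except in Theorem 4, we assume

$$a,b\ge0,\qquad a+b>0,\qquad ab\le\alpha_1\alpha_2.\tag{P}$$

The last inequality says that no eigenvalue is positive. Two leaky neurons joined by a gap junction of any strength satisfy (P).

Let $\lambda'\le\lambda\le0$ be the eigenvalues, and put $\alpha=\alpha_1+\alpha_2=-\lambda-\lambda'$. Let $\ell\ge0$ be a left eigenvector for $\lambda$.

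**Firing-Reset Mechanism.** Fix pulse sizes $w=(w_1,w_2)\in[0,1)^2$. On reaching $\partial Q$, a trajectory jumps as follows.

- At $(1,y)$ with $y+w_1<1$, it jumps by $v_1=(-1,w_1)$. This is a *lone spike* of neuron 1.
- At $(x,1)$ with $x+w_2<1$, it jumps by $v_2=(w_2,-1)$. This is a lone spike of neuron 2.
- At any other point it jumps to $(0,0)$. This is a *joint spike*.

The case $w=0$ is the plain reset of [1]. We assume throughout that either $w=0$ or

$$\ell_2w_1<\ell_1,\qquad \ell_1w_2<\ell_2.\tag{W}$$

Condition (W) says that a spike lowers the weighted total potential $\ell\cdot u$. In both cases $\ell\cdot v_i\le0$. The inequality is strict if $\lambda=0$, since then $a,b>0$ and $\ell>0$.

**Types of Periodic Orbits.** The eigenvalues are real, so every periodic orbit contains a spike. We call it *synchronous* if it contains a joint spike. At most one orbit is synchronous, since such an orbit passes through $(0,0)$. Any other periodic orbit is *solo* if only one neuron fires, and *asynchronous* if both do.

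### 3.1 The Firing Map

The matrix $A-\lambda'\mathrm{Id}$ is nonnegative and nonzero. By Cayley–Hamilton its rows are multiples of $\ell$. Hence it equals $\kappa\ell^\top$ for a nonzero vector $\kappa\ge0$.

Put $z=\ell\cdot f=\lambda\,\ell\cdot u+\ell\cdot I$. Along the flow $\dot f=Af$, so

$$\dot z=\lambda z,\qquad \dot f_i=\lambda'f_i+\kappa_iz.\tag{3}$$

In particular, **where $z\ge0$, a positive $f_i$ stays positive until the next spike**. Adding $\alpha f_i$ to $\dot f_i$ gives

$$\alpha_2f_1+af_2=-\lambda f_1+\kappa_1z,\qquad \alpha_1f_2+bf_1=-\lambda f_2+\kappa_2z.\tag{4}$$

At a lone spike of neuron $i$,

$$f_i(u+v_i)>f_i(u),\qquad z(u+v_i)\ge z(u).\tag{5}$$

Write $C=(1,1)$.

**Lemma 1.** *Each neuron has at most one solo orbit. Such an orbit has one spike per period and multiplier in $(0,1)$. If $f_i(C)\le0$, the flow never brings neuron $i$ to threshold.*

The main case is therefore $f_1(C),f_2(C)>0$, which we assume in Lemmas 2–6. Then $z\ge z(C)>0$ on $\overline Q$. On the convex set $\Omega=\{z>0\}$ define

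$$\mu=z^{\alpha/\lambda}\quad(\lambda<0),\qquad \mu=\exp(\alpha\,\ell\cdot u/z)\quad(\lambda=0).$$

In both cases $\nabla\log\mu=\alpha\ell/z$, so $\operatorname{div}(\mu f)=0$. Thus there is an analytic first integral $\Psi$ on $\Omega$ with

$$\Psi_x=-\mu f_2,\qquad \Psi_y=\mu f_1.\tag{6}$$

We call its values *levels*, and put $c=\Psi(C)$ and $h_0=\Psi(0,0)$.

**Lemma 2.** *Every trajectory in $Q$ reaches $\partial Q$ at a point of the arc*

$$\Gamma=\{(1,y):y\le1,\ f_1>0\}\cup\{(x,1):x\le1,\ f_2>0\}.$$

*The function $\Psi$ maps $\Gamma$ bijectively onto an open interval $D$. It increases up the right side of $\Gamma$ and then leftward along the top.*

So the level before a spike determines the level after it. This defines the *firing map* $R:D\to D$, whose periodic orbits correspond to those of the neurons. Lone spikes of neurons 1 and 2 occupy open intervals $D_1$ and $D_2$, possibly empty, at the lower and upper ends of $D$. Write $R_i=R|_{D_i}$. Between these intervals, $R=h_0$. If $w=0$, only the point $c$ lies between them.

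### 3.2 Schwarzian Derivative of the Reset

Where $f_1>0$, let $\Sigma(u)$ be the Schwarzian derivative of $y\mapsto\Psi(x,y)$. By (6),

$$\frac{\Psi_{yy}}{\Psi_y}=\frac a{f_1}+\frac{\alpha\ell_2}{z}.$$

Since $z_y=\lambda\ell_2$ and $\alpha+2\lambda=\lambda-\lambda'$, we obtain

$$\Sigma=-\frac{3a^2}{2f_1^2}-\frac{a\alpha\ell_2}{f_1z}-\frac{\alpha(\lambda-\lambda')\ell_2^2}{2z^2}.\tag{7}$$

Each term is nondecreasing in $f_1$ and in $z$. By (5), $\Sigma(u+v_1)\ge\Sigma(u)$ at every lone spike of neuron 1, strictly if $a>0$.

Now $R_1\circ g=\tilde g$, where $g(y)=\Psi(1,y)$ and $\tilde g(y)=\Psi(0,y+w_1)$ both have positive derivative. By (1),

$$(SR_1\circ g)\,g'^2=\Sigma(u+v_1)-\Sigma(u).$$

Exchanging the neurons replaces $\Psi$ by $-\Psi$, which leaves its Schwarzian derivatives unchanged. We have proved the following.

**Lemma 3.** *Each $R_i$ is analytic, with $R_i'>0$ and $SR_i\ge0$. Every composition $G$ that uses both branches has $SG>0$, so $(G')^{-1/2}$ is strictly concave.*

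## 4. Limit Cycles of Self-connection Architectures

### 4.1 Sharp Upper Bound

**Theorem 1.** *Assume (P) and $w=0$. For every $I\in\mathbb R^2$ there are at most two periodic orbits. If there are two, they have the same spike counts per period. One of them is then asynchronous with multiplier in $(0,1)$, and the other is repelling.*

Theorem 1 shows that such a pair never supports two attracting firing patterns. It requires neither identical neurons nor weak coupling. It also covers a neuron that fires only with the help of the other.

The proof uses three more lemmas.

**Lemma 4.** *If a solo orbit exists, every other periodic orbit is synchronous. If also $w=0$, there is no other periodic orbit.*

**Lemma 5.** *Let $X$ be the set of levels of $k\ge1$ asynchronous orbits, and suppose $R(X\cap D_2)\le h_0\le R(X\cap D_1)$. Then the $k$ lowest points of $X$ lie on different orbits. A single composition $G$ of both branches is defined on an open interval containing them and is the return map of each. Consequently $k\le3$, and at most one of these orbits attracts.*

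**Lemma 6.** *Let $w=0$, and suppose an asynchronous orbit exists. Put $L=\Psi(1,0)$ and $U=\Psi(0,1)$. Then $L<c<U$, the interval $(L,U)$ lies in $D$, and*

$$R_1\big((L,c)\big)\subset(h_0,U),\qquad R_2\big((c,U)\big)\subset(L,h_0).$$

Lemma 6 turns $R$ into an order-preserving circle map, possibly with a jump. Lemma 5 bounds the asynchronous orbits by three, and the circular order lowers the total to two. The lemmas are proved in Appendix A and the theorem in Appendix B.

### 4.2 Structural Stability

Let $\mathcal T=\{I:I_1>\alpha_1,\ I_2>\alpha_2\}$ be the set of inputs for which each neuron would fire on its own.

**Theorem 2.** *Assume (P) and $w=0$. For all coprime $m_1,m_2\ge1$ there is a nonempty open set $\mathcal T_{m_1,m_2}\subset\mathcal T$ on which there are exactly two limit cycles, each with $m_i$ spikes of neuron $i$. This persists under small changes of $A$ that preserve (P). The union of these sets is dense in $\mathcal T$.*

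Without self-connection, an input in $\mathcal T$ gives two independent clocks. These have either no periodic orbit or a continuum of them. Theorem 2 thus gives a precise form, with firing included, to the thesis of [1] that self-connection promotes structural stability.

### 4.3 Spike-triggered Pulses

**Theorem 3.** *Assume (P), (W) and $I_1,I_2\ge0$. There are at most four periodic orbits, and at most two of them attract. Both bounds are attained.*

This is the pulse-augmented gap-junction model of Lewis and Rinzel [3], with the two cells allowed to differ. The coexistence of synchrony and antiphase found there is thus the largest possible number of attracting cycles in this class.

### 4.4 Necessity of the Hypotheses

**Theorem 4.** *Let $w=0$. Each of the following occurs with a common membrane time and a self-connection matrix $\mathbf V$ of zero diagonal.*

| | Neurons | Connections | Eigenvalues of $A$ | Limit cycles |
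|---|---|---|---|---|
| (i) | 2 | $a,b<0$ | both negative, or one positive | at least 4, with 2 attracting |
| (ii) | 2 | $a,b>0$ | one positive | at least 3, with 2 attracting |
| (iii) | 2 | $ab<0$ | negative real parts | infinitely many |
| (iv) | 3 | all positive | negative real parts | arbitrarily many attracting |

Polynomial self-connection includes the linear case. So by (iii), the unrestricted analogue of $H(n)$ with firing is infinite for every $n\ge1$.

### 4.5 Discussions about Earlier Work

**Coupled Neurons.** The closest studies are those of electrically coupled integrate-and-fire cells by Chow and Kopell [2], Lewis and Rinzel [3], Lewis [4], and Gao and Holmes [5]. They analyze synchronous and antiphase states, chiefly for identical cells, using weak-coupling approximations and return maps. Our extremal example for Theorem 3 is an instance of their bistability. We know of no earlier bound on all periodic orbits that covers unequal cells, arbitrary coupling strength and all firing ratios.

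**Counting Limit Cycles.** For planar piecewise linear systems with two zones separated by a line, Carmona et al. [6] bounded the number of crossing limit cycles by eight. Xu and Yu [7] recently obtained the sharp value three. Such a cycle meets the switching line only twice, whereas the number of resets here is unbounded. Llibre et al. [8] treat certain piecewise smooth fields on the torus built from linear and Riccati equations. A uniform bound for smooth planar polynomial fields of each degree is announced in [9]. Theorem 4(iii) shows that resets destroy such a bound already in degree one.

**Methods.** Monotone circle maps with jumps are standard for forced integrate-and-fire neurons [10, 11]. The combinatorics in Lemma 5, and the creation of chaos by overlapping branches, belong to the theory surveyed in [12]. Controlling periodic orbits by a Schwarzian sign goes back to Singer [13] and has been applied to a single adaptive neuron in [14]. The new ingredient is formula (7), together with the fact that a reset moves both of its arguments in the favorable direction.

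## 5. Conclusions

With firing restored, the maximum number of limit cycles of two linearly self-connected neurons is two under (P) and infinite in general. We have not determined whether the maxima in classes (i) and (ii) of Theorem 4 are finite. Nonnegative self-connection of higher degree and time-dependent inputs also remain open.

---

# Appendix

## A. Full Proofs for the Lemmas

**Proof of Lemma 1.** Consider a solo orbit of neuron 1. If $z<0$ at some time, then by (3) and (5) it was negative at all earlier times, hence always. Then $\ell\cdot u$ strictly decreases, which is impossible. So $z\ge0$.

At a spike $f_1\ge0$, so $f_1>0$ just after it by (5), and throughout by (3). Moreover $q:=\alpha_2f_1+af_2>0$. For $\lambda<0$ this follows from (4). For $\lambda=0$ we have $\kappa_1>0$, and the constant $z$ is positive because $\ell\cdot u$ must regain what it loses at spikes.

The arcs of a solo orbit are thus graphs over $x\in[0,1]$. For two such arcs $y(x)$ and $\tilde y(x)$,

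$$\frac{d}{dx}(y-\tilde y)=\frac{f_2}{f_1}-\frac{\tilde f_2}{\tilde f_1}=-\frac{q}{f_1\tilde f_1}(y-\tilde y).$$

Jumps preserve the difference. Following both arcs for a common multiple of their spike counts therefore forces $y=\tilde y$. This gives uniqueness and one spike per period. The multiplier is $\exp(-\int_0^1q/f_1^2\,dx)<1$.

Finally, if $f_1(C)\le0$, then $f_1\le\alpha_1(1-x)$ on $Q$, so $1-x$ stays positive under the flow. Neuron 2 is symmetric. ∎

**Proof of Lemma 2.** The function $\ell\cdot u$ is bounded above on $Q$ and grows at rate at least $z(C)$. So the trajectory reaches $\partial Q$. If coordinate $i$ reaches 1, then $f_i$ was positive at some earlier time, and it is still positive by (3).

Since $a,b\ge0$, each side of $\Gamma$ is an interval ending at $C$. Monotonicity follows from (6). ∎

**Proof of Lemma 4.** We first show that, for $P,P'\in\Omega$,

$$f_2(P)\le0\ \text{ and }\ f_1(P')\le0\quad\Longrightarrow\quad\Psi(P')\le\Psi(P).\tag{8}$$

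Since $z>0$, the hypotheses force $f_1(P)$, $f_2(P')$, $\ell_1$ and $\ell_2$ to be positive. In particular $\ell\cdot\kappa>0$. Set

$$\tilde\Psi=\frac{\mu z\,(\kappa_2f_1-\kappa_1f_2)}{|\lambda'|\;\ell\cdot\kappa}.$$

Along the flow, the three factors of the numerator grow at rates $\alpha$, $\lambda$ and $\lambda'$. So $\tilde\Psi$ is a first integral. The direction $d=(-\ell_2,\ell_1)$ is transverse to $f$ and satisfies $Ad=\lambda'd$. In this direction both $\Psi$ and $\tilde\Psi$ have derivative $\mu z$. Hence they differ by a constant, and $\tilde\Psi(P')\le0\le\tilde\Psi(P)$ proves (8).

Let neuron 1 have a solo orbit, with level $h_*<c$ and reset point $P$. By Lemma 1, $h_*$ is the only fixed point of $R_1$, and it attracts. So $R_1(h)$ lies between $h$ and $h_*$. Thus $D_1$ is invariant, and no orbit is asynchronous.

Between spikes of the solo orbit, $y$ changes by $-w_1\le0$. Hence $f_2(P)\le0$ by (3). A solo orbit of neuron 2 would likewise have a reset point $P'$ with $f_1(P')\le0$ and level above $c$. This contradicts (8).

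Now let $w=0$. If $f_1(0,0)\le0$, then (8) gives $h_0\le h_*<c$. Otherwise $f_1(0,y)>0$ for $y\in[0,1]$, so

$$h_0<\Psi(0,1)=\lim_{h\uparrow c}R_1(h)\le c.$$

In either case $h_0$ lies in the invariant set $D_1$, so no orbit is synchronous. ∎

**Proof of Lemma 5.** Number the points of $X$ increasingly by $1,\dots,N$, and let the top $r$ lie in $D_2$. The map $R$ permutes $X$ and increases on each branch. By hypothesis it sends the top $r$ points to the bottom $r$. So it acts as $j\mapsto j+r\pmod N$.

It follows that $k=\gcd(N,r)$ and that the orbits are the residue classes modulo $k$. The blocks $\{jk+1,\dots,jk+k\}$ are permuted, and each lies wholly in $D_1$ or in $D_2$. The convex hull of a block is therefore mapped by one branch onto the hull of another. Thus $G=R^{N/k}$ is a single composition of both branches near the hull of the first block, and it fixes the $k$ points of that block.

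By Lemma 3, $G'=1$ at no more than two points. Rolle's theorem gives $k\le3$. If two fixed points attracted, then $G'\le1$ at both. Strict concavity would give $G'<1$ between them, contradicting the mean value theorem. ∎

**Proof of Lemma 6.** We have $U=\lim_{h\uparrow c}R_1(h)$ and $L=\lim_{h\downarrow c}R_2(h)$, so both lie in $\overline D$. An asynchronous orbit passes from $D_1$ to $D_2$ and back. Since the branches increase, $L<c<U$. By symmetry it remains to show that $R_1(h)>h_0$ for $L<h<c$. Let $(1,y)\in\Gamma$ have level $h$.

Suppose first that $f_1(1,0)\ge0$. If $y\le0$, then $f_1(1,\cdot)>0$ on $[y,0]$, which gives $h\le L$. So $y>0$. Since $f_1(0,\cdot)>0$ on $[0,1]$, we get $R_1(h)=\Psi(0,y)>h_0$.

Suppose instead that $f_1(1,0)<0$. The solution $u(t)$ of (2) starting at $(1,0)$ enters $Q$. Because $z>0$, it has $f_2>0$ initially, and hence throughout. Its level is $L<c$, so it returns to the side $x=1$. Along this arc, (6) and (4) give

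$$\frac{d}{dt}\Psi(u+v_1)=\mu(u+v_1)\,\big(\alpha_1f_2(u)+bf_1(u)\big)\ge0.$$

Hence $R_1(L)\ge\Psi(0,0)$, and $R_1(h)>R_1(L)\ge h_0$. ∎

## B. Full Proof for Theorem 1

If some $f_i(C)\le0$, Lemma 1 leaves at most one periodic orbit. Otherwise, if no asynchronous orbit exists, Lemma 4 leaves at most one. So assume that an asynchronous orbit exists. There is then no solo orbit.

By Lemma 6, $(L,U)$ is invariant. Every periodic orbit meets it: a synchronous one contains $c$, and an asynchronous one contains a point $R_1(h)\in(c,U)$. So all periodic orbits lie in $(L,U)$. Lemma 5 applies and shows that there are finitely many.

**The circle map.** Identify $L$ and $U$ to a point $*$. Define $F=R$ away from $c$ and $*$, and put $F(c)=*$ and $F(*)=h_0$. This treats a joint spike as a spike of neuron 1 followed by one of neuron 2. By Lemma 6, $F$ has a strictly increasing lift of degree one, possibly discontinuous at $*$.

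Hence $F$ acts on its periodic points as a cyclic shift. Its periodic orbits therefore interlace, and they have a common period $n$ and a common winding number. The winding number counts the spikes of neuron 2, so the spike counts agree. Let $G$ be the increasing lift of $F^n$ whose fixed points are the lifted periodic points.

**Case 1: a synchronous orbit exists.** Let $p<p'$ be consecutive lifted points of it. Since $F$ is injective, no point of $(p,p')$ ever reaches $c$ or $*$. This interval contains a point of every other periodic orbit. So $G$ maps it into itself by a single composition of both branches.

Let $h\in(p,p')$ be fixed. The mean slope of $G$ is at most 1 on both $(p,h)$ and $(h,p')$. So $(G')^{-1/2}\ge1$ somewhere on each side of $h$, and strict concavity gives $G'(h)<1$.

Two consecutive fixed points cannot both have derivative below 1. Thus there is exactly one asynchronous orbit. It attracts all of $(p,p')$, so the synchronous orbit repels.

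**Case 2: no synchronous orbit exists.** Suppose there are $k\ge2$ orbits, and let $h_1<\dots<h_k$ be the points given by Lemma 5.

Assume that $k=3$, or that $k=2$ and one multiplier equals 1. Then $G'=1$ at two distinct points of $[h_1,h_k]$. By strict concavity, $G'>1$ just to the left of $h_1$ and just to the right of $h_k$. So the orbit of $h_1$ repels on its left, and the orbit of $h_k$ repels on its right.

The next fixed point $h_{k+1}$ belongs to the orbit of $h_1$. Hence there are points $h_k<s<s'<h_{k+1}$ with $G(s)>s$ and $G(s')<s'$. An increasing self-map of $[s,s']$ has a fixed point, whether or not it is continuous. This is a contradiction.

So $k=2$, and $h_1,h_2$ are consecutive simple zeros of $G-\mathrm{id}$. One multiplier is below 1 and the other is above 1. ∎

## C. Full Proof for Theorem 2

For $I\in\mathcal T$, both $f_i$ are positive on $[0,1]^2$. The resets glue this square into a torus, on which trajectories solve $dy/dx=f_2/f_1$. The return map to $x=0$ is a circle homeomorphism. Its lift $P_I$ depends continuously on $(A,I)$ and increases strictly with $I_2$. Its rotation number lies between the extreme values of $f_2/f_1$, so it takes arbitrarily small and arbitrarily large positive values on $\mathcal T$.

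Put $\Delta_I(y)=P_I^{m_1}(y)-y-m_2$. Let $\mathcal T_{m_1,m_2}$ be the set of inputs for which $\Delta_I$ takes both signs. This condition is open in $(A,I)$.

The zeros of $\Delta_I$ cannot then form a single orbit. Indeed, $P_I$ permutes the complementary arcs of one orbit transitively and preserves the sign of $\Delta_I$. By Theorem 1 there are exactly two orbits.

**Nonemptiness.** By Theorem 1, $\Delta_I$ never vanishes identically. So the closed sets $\{I:\Delta_I\le0\}$ and $\{I:\Delta_I\ge0\}$ are disjoint. Take a path in $\mathcal T$ whose endpoints have rotation numbers on opposite sides of $m_2/m_1$. It meets both sets, so by connectedness it also meets $\mathcal T_{m_1,m_2}$.

**Density.** Suppose the rotation number at $I$ is $m_2/m_1$ and $\Delta_I$ has only one sign. Since $\Delta_I$ has a zero and is not identically zero, a small change of $I_2$ in the appropriate direction produces both signs.

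If the rotation number is irrational, any strictly larger lift has strictly larger rotation number [15, §11.1]. The path argument then applies to arbitrarily short segments in the $I_2$ direction. ∎

## D. Full Proof for Theorem 3

If some $f_i(C)\le0$, or a solo orbit exists, Lemmas 1 and 4 leave at most two periodic orbits. Assume otherwise.

Since $I\ge0$, the square $[0,1]^2$ is forward invariant. After a lone spike of neuron 1, $x$ increases from 0 by (3) and (5). If neuron 2 fires next, the state lands in the square. So every asynchronous orbit lies in the square.

There $f_1(0,y)\ge0$ and $f_2(x,0)\ge0$, so (6) gives $\Psi(x,0)\le h_0\le\Psi(0,y)$. By Lemma 5 there are at most three asynchronous orbits, and at most one attracts. The synchronous orbit adds at most one to each count.

**Sharpness.** Take $\alpha_1=\alpha_2=2$, $a=b=1$, $I=(3,3)$ and $w_1=w_2=\delta$. The diagonal is a synchronous orbit. For $\delta>0$ it captures all nearby trajectories.

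The trajectory from $(0,y)$ reaches the top side at a point $(\psi(y),1)$. Here $\psi$ is a decreasing homeomorphism of $[0,1]$. Since $y-x$ decays, $1-\psi(y)<y$ on $(0,1)$. Let $y_*$ be the fixed point of $\psi$. For $\delta=0$ the return map is $\psi^2$. So Theorem 1 gives $|\psi'(y_*)|<1$ and $\psi^2(y)>y$ on $(0,y_*)$.

For small $\delta>0$, the map $\psi$ is replaced by $\psi_\delta=\psi+\delta$. It describes a lone spike when $y>y_\delta:=\psi^{-1}(1-\delta)$. Note that $y_\delta>\delta$ and that $y_\delta\to0$ as $\delta\to0$.

The map $\psi_\delta$ has an attracting fixed point near $y_*$. Moreover,

$$\lim_{y\downarrow y_\delta}\psi_\delta^2(y)=\delta<y_\delta,\qquad \psi_\delta^2(y_*/2)>y_*/2.$$

So $\psi_\delta^2$ fixes a point $y'\in(y_\delta,y_*/2)$, and it also fixes $\psi_\delta(y')>y_*$. Neither point is fixed by $\psi_\delta$. This gives three asynchronous orbits, and hence four periodic orbits with two attracting. ∎

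## E. Full Proof for Theorem 4

We may choose any reset and threshold values. Rescaling each coordinate to make them 0 and 1 preserves the diagonal of $A$, its eigenvalues, and the signs of $a$ and $b$.

In (i) and (ii), all threshold crossings at $\varepsilon=0$ are transverse. On compact subintervals the return map is therefore increasing, and analytic jointly in the initial point and $\varepsilon$. Each sign change of its displacement yields a limit cycle, which attracts if the change is from positive to negative.

**(i) Mutual inhibition.** Take

$$\dot x=2-x-y-\varepsilon x,\qquad \dot y=2-x-y-\varepsilon y-\varepsilon\beta,$$

with resets 0 and thresholds $1$ and $1-\varepsilon\sigma$. The eigenvalues are $-\varepsilon$ and $-2-\varepsilon$.

At $\varepsilon=0$, the trajectory from $(0,s)$, with $0<s<1$, reaches $(1-s,1)$ in time $T(s)=\frac12\log\frac{2-s}{s}$. It then goes from $(1-s,0)$ to $(1,s)$ in time $T(1-s)$. Since $\frac d{dt}(y-x)=-\varepsilon(y-x+\beta)$, the displacement is $\varepsilon(\sigma-M_\beta(s))+O(\varepsilon^2)$, where

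$$M_\beta(s)=(s+\beta)T(s)+(s-1+\beta)T(1-s).$$

We have $M_0(0^+)=M_0(\frac12)=0$ and $M_0(\frac14)=\frac18\log\frac{189}{125}>0$. Put $\sigma=\frac12M_0(\frac14)$, and choose $s_1<\frac14$ with $M_0(s_1)<\sigma$.

For small $\beta>0$, $M_\beta$ tends to $+\infty$ at both ends. So $\sigma-M_\beta$ has signs $-,+,-,+,-$ near $0$, at $s_1$, $\frac14$, $\frac12$, and near $1$. Small $\varepsilon$ of either sign gives four limit cycles, two of them attracting.

**(ii) A growing mode.** Take $\dot x=y-\varepsilon x$ and $\dot y=x-\varepsilon y$, with $\varepsilon>0$. Neuron 1 has reset $-1$ and threshold $20$. Neuron 2 has reset $1$ and threshold $\sqrt{400-\varepsilon\sigma}$. The eigenvalues are $-\varepsilon\pm1$, and $E=y^2-x^2$ satisfies $\dot E=-2\varepsilon E$.

Start at $(-1,\sqrt{1+h})$, with $0<h<399$. At $\varepsilon=0$, neuron 2 fires and then neuron 1 fires, closing the orbit. The two arcs have $E=h$ and $E=h-399$. Since $x+y$ grows like $e^t$, their durations are

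$$T_1=\log\frac{20+\sqrt{400-h}}{\sqrt{1+h}-1},\qquad T_2=\log\frac{20+\sqrt{1+h}}{1+\sqrt{400-h}}.$$

The displacement of $h$ is $\varepsilon(\sigma-2M(h))+O(\varepsilon^2)$, where $M=hT_1+(h-399)T_2$.

As $h\downarrow0$, we have $T_2=O(h)$ and $T_1\sim\log(1/h)$. So $M$ tends to 0 through positive values. Also,

$$M(3)<3\log40-396\log\tfrac{22}{21}<0,\qquad M(399^-)=399\log\tfrac{21}{19}>0.$$

For small $\sigma>0$, the function $\sigma-2M$ therefore has signs $+,-,+,-$. This gives three limit cycles, two of them attracting.

**(iii) Opposite signs.** Take $\dot x=y-\varepsilon x$ and $\dot y=-x-\varepsilon y$, with small $\varepsilon>0$. Neuron 1 has reset $-2$ and threshold $-1$. Neuron 2 has reset $-8$ and threshold $\sqrt{67-\varepsilon\sigma}$. The eigenvalues are $-\varepsilon\pm i$.

Put $\theta(x,y)=\arctan(y/|x|)$. Then $\dot\theta=1$, and $(x^2+y^2)e^{2\varepsilon\theta}$ is a first integral. Let $c=68+O(\varepsilon)$ be its level at the corner where the thresholds meet. The level curves are close to half-circles, and $\dot y>0$ below threshold. So for levels near $[65,71]$, neuron 1 fires if $h<c$ and neuron 2 fires if $h>c$.

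For $h$ near $[65,68]$, put $r=\sqrt{h-1}$ and $s=\sqrt{h-64}$. The two branches extend analytically across $c$, with

$$R_1(h)=h+3+2\varepsilon\big[(h+3)\,\theta(-2,r)-h\,\theta(-1,r)\big]+O(\varepsilon^2),$$

$$R_2(h+3)=h+\varepsilon\sigma+2\varepsilon\big[h\,\theta(-s,-8)-(h+3)\,\theta(-s,\sqrt{67})\big]+O(\varepsilon^2).$$

Thus $G:=R_2\circ R_1=\mathrm{id}+\varepsilon g+O(\varepsilon^2)$, where $g=\sigma-2M$, $M=(h+3)T_1+hT_2$, and

$$T_1=\arctan\frac2r-\arctan\frac s{\sqrt{67}},\qquad T_2=\pi-\arctan\frac1r-\arctan\frac s8.$$

On $[65,68]$ we have $r\ge8$ and $1\le s\le2$, so

$$M'=T_1+T_2-\frac1{2r}-\frac{8+\sqrt{67}}{2s}<\frac14+\pi-4<0.$$

Hence $g$ is strictly increasing. Choose $\sigma$ so that $0<4g(65)<g(68)$.

For small $\varepsilon$, we have $G(h)>h$ on a neighborhood of $[R_2(c),c]$. At $h=R_2(c)$ this gives $R_1(R_2(c))>c$. So from any level $h\in[R_2(c),c)$, neuron 1 fires, then neuron 2 fires, and the level becomes $G(h)$.

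Let $K=(c,G(c))$ and $c_j=G^{-j}(c)$. The interval $R_2(K)$ lies within $O(\varepsilon)$ of 65 and has length $\varepsilon g(68)+O(\varepsilon^2)$. The points $c_j$ cross it with spacing $\varepsilon g(65)+O(\varepsilon^2)$. It therefore contains three consecutive points $c_{n+1}<c_n<c_{n-1}$. Define compact intervals inside $K$ by

$$K_0=R_2^{-1}[c_{n+1},c_n],\qquad K_1=R_2^{-1}[c_n,c_{n-1}].$$

The increasing analytic maps $\Phi_0=G^{n+1}\circ R_2$ and $\Phi_1=G^n\circ R_2$ send $K_0$ and $K_1$ onto $\overline K$. On the interiors they describe actual trajectories, with spike sequences $2(12)^{n+1}$ and $2(12)^n$.

For each $j\ge0$, the map $\Phi_1^j\circ\Phi_0$ sends a compact subinterval of $K$ onto $\overline K$. So it has an interior fixed point. This point is isolated, because the map is analytic and is not the identity. The resulting limit cycle repeats the spike sequence $2(12)^{n+1}[2(12)^n]^j$. Different values of $j$ give different cycles.

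**(iv) Three neurons.** Apply Theorem 2 with $\alpha_1=\alpha_2=a=1$, $b=0$ and $(m_1,m_2)=(1,m)$. Neuron 2 is autonomous, with some period $T$. By Theorem 1 there is an asynchronous cycle $(x(t),y(t))$ of period $mT$ with multiplier $\rho\in(0,1)$.

Add a third neuron that is a copy of the first, also driven by neuron 2. For $j=1,\dots,m-1$, the trajectories

$$\big(x(t),\,y(t),\,x(t+jT)\big)$$

are distinct periodic orbits. Their threshold crossings are transverse and never simultaneous, and both of their multipliers equal $\rho$. By the implicit function theorem, all $m-1$ remain attracting limit cycles when the four zero connections are given small positive values. The eigenvalues stay near $-1$, and $m$ is arbitrary. ∎
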